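\documentclass[aps,prl,notitlepage,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\avg}{avg}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Backward-Stable Adiabatic Learning and Dynamical Nearsightedness\\ without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learned force fields are widely used for the adiabatic dynamics of metals and correlated electrons, but the guarantees behind them need a spectral gap or decaying correlations. In this work, we remove that requirement for finite-range lattice Hamiltonians whose terms have bounded derivatives in the classical variables and a bounded number of unknown parameters. Trajectories are bounded, and errors are root mean squares per site. For damped Newtonian dynamics with on-site springs, we give a learner that needs $\mathrm{poly}(1/\epsilon)$ training trajectories, a number independent of system size and evolution time. With high probability, its prediction stays within $\epsilon$ of an exact trajectory whose initial data and forces are perturbed by at most $\epsilon$. It also reports a valid bound on its actual error, which exceeds the sensitivity of the system to such perturbations by at most $\epsilon$. For first-order dissipative dynamics, including Landau-Lifshitz-Gilbert dynamics with any positive damping, we prove that the ground-state forces are themselves local on time average along every trajectory, and can be learned from $\mathrm{poly}(1/\epsilon)$ snapshots. The running time of the trajectory learner is linear in the system size but not polynomial in $1/\epsilon$, which is unavoidable unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
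\end{abstract}

\maketitle

\emph{Introduction.}--- In adiabatic quantum-classical dynamics, slow classical variables move under the forces exerted by a quantum ground state. Machine learning (ML) makes large simulations possible by replacing the ground-state solver with a local model~\cite{BP}. The approach has been applied to itinerant magnets and to the ordering of charge density waves~\cite{ZhangChern,ChengChern,FanChern}. Its usual justification is the nearsightedness of electronic matter~\cite{Kohn}.

The rigorous theory covers much less. Ground-state properties can be learned within a gapped phase~\cite{Huang,Lewis}, even from a number of samples independent of the system size~\cite{Wanner}. The gap can be replaced by a local indistinguishability condition~\cite{Onorati}, and the gapless case is raised as a question in Ref.~\cite{Smid}. Locality of forces is known for tight-binding models with a gap or at positive electronic temperature~\cite{Ortner}. For dynamics, Peng, Liu, Chern and Luo~\cite{PEAL} introduced provably efficient adiabatic learning (PEAL). It assumes a gap or exponentially decaying correlations, together with a stability condition, the Error Bounded Property. Its analysis also needs the test error, which is controlled on exact trajectories, to remain small on predicted ones. Small test errors alone do not prevent a learned simulation from failing~\cite{Ananth}. Without a gap there is a more basic obstacle. The force can be discontinuous, and moving one coordinate can change it at every site, as in an Ising chain with a field at one end. No local force field is then accurate on all configurations.

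In this work, we show that adiabatic dynamics can nevertheless be learned for interacting lattice systems in any dimension, with no assumption on the spectrum or on correlations. Our first theorem concerns damped Newtonian dynamics, as in the benchmark of Ref.~\cite{PEAL}. It gives a learner that is backward stable in the sense of numerical analysis~\cite{Wilkinson} and computes its own error bar, without assuming stability. When a site-averaged Error Bounded Property holds, the error is $O(\epsilon)$ uniformly in size and time. Our second theorem concerns first-order dissipative dynamics. It shows that dissipation produces nearsightedness: every trajectory spends most of its time where one explicit local force field is accurate.

\emph{Gapless Quantum-Classical Dynamics.}--- On a $d$-dimensional lattice with $n$ sites, consider
\begin{equation}
\hat H(Q)=\sum_x \hat h_x(Q)+\frac k2|Q|^2 .
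\label{eq:H}
\end{equation}
Each $\hat h_x$ involves the quantum degrees of freedom and the classical coordinates near $x$, and has bounded first and second derivatives in $Q$. We assume that it is known up to a bounded number of parameters. This is automatic for couplings linear in $Q$, as in the Holstein, Hubbard-Holstein and Jahn-Teller models. Fermions are held at fixed chemical potential.

Let $E(Q)$ be the lowest eigenvalue. Let $\cF(Q)$ be the set of forces $-\Tr[\rho\nabla\hat H(Q)]$, where $\rho$ is any density matrix on the ground space. With unit masses, $P=\dot Q$ and $k,\gamma>0$, the equation of motion is
\begin{equation}
\ddot Q+\gamma\dot Q=F(t),\qquad F(t)\in\cF(Q(t)).
\label{eq:eom}
\end{equation}
We write $\|u\|=|u|/\sqrt n$ for the root mean square per site.

\begin{definition}[Sensitivity]
\label{def:sens}
Fix $Q(0)$, $P(0)$ and $T$. An $\epsilon$-trajectory is a path $X$ on $[0,T]$ with $\|X(0)-Q(0)\|\le\epsilon$, $\|\dot X(0)-P(0)\|\le\epsilon$ and
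\[
\ddot X+\gamma\dot X-w(t)\in\cF(X),\qquad \|w(t)\|\le\epsilon .
\]
The sensitivity $\omega(\epsilon)$ is the supremum of $\|X(t)-\tilde X(t)\|$ over $t\le T$ and all pairs of $\epsilon$-trajectories. The site-averaged Error Bounded Property is the bound $\omega(\epsilon)\le C_*\epsilon$.
\end{definition}

This adapts the property of Ref.~\cite{PEAL} by averaging over sites and allowing an initial error. An integrator that is only known to have initial and force errors at most $\epsilon$ can be wrong by $\omega(\epsilon)/2$. The sensitivity is controlled by the static response.

\begin{proposition}
\label{prop:response}
Suppose that, for some $\chi\ge1$, a solution of Eq.~\eqref{eq:eom} satisfies
\[
E(Q+u)\ge E(Q)-F\cdot u-\chi\,(|u|^2+\epsilon^2n)
\]
for all $u$ and almost all $t\le T$. Then $\omega(\epsilon)\le6\epsilon\,e^{C\sqrt\chi\,T}$, with $C$ independent of $n$.
\end{proposition}

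An inequality in the opposite direction always holds. Using the ground state at $Q$ as a trial state at $Q+u$ gives
\begin{equation}
E(Q+u)\le E(Q)-F\cdot u+\frac{\kappa_0}2|u|^2\quad\text{for all }u,
\label{eq:support}
\end{equation}
where $\kappa_0$ is a constant, equal to $k$ for linear couplings. This inequality characterizes the forces $F\in\cF(Q)$. It involves only energies, which are additive over large blocks up to surface terms. We can therefore \emph{test} a proposed force block by block, up to a small energy density, even when we cannot compute the force locally.

\emph{Backward-Stable Adiabatic Learning.}--- Our learner divides the lattice into blocks of side $\ell\sim\epsilon^{-2}$ and proceeds in three steps.

(i) Data. It records the positions along exact trajectories at time intervals $1/\ell$. No quantum observables are needed. (ii) Training. Each block carries a weighted list of candidate Hamiltonians. A candidate rejects a block path if the forces needed to drive that path fail the test~\eqref{eq:support} by more than a surface term. Candidates that reject a training path are removed, and those that reject the learner's own guesses gain weight. This update adapts the rule of Joshi \emph{et al.}\ for learning from demonstrations~\cite{Joshi}; see also Ref.~\cite{Syed}. (iii) Prediction. In each block the learner picks a path accepted by almost all of the weight, and it joins these paths. The spread of the acceptable paths gives the error bar.

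\begin{theorem}[Backward-stable learning (Informal)]
\label{thm:main}
Take any Hamiltonian of the class~\eqref{eq:H} and any distribution of bounded initial conditions for Eq.~\eqref{eq:eom}. From $O(\delta^{-2}\epsilon^{-2d-4}\log(1/\epsilon))$ trajectories of duration $T+1$, the learner produces a path $Y$ and a number $\Delta$ for a new initial condition. With probability at least $1-\delta$:
\begin{itemize}
\item[(a)] $Y$ stays within $\epsilon$ of an $\epsilon$-trajectory on $[0,T]$;
\item[(b)] $\|Y(t)-Q(t)\|\le\Delta$ for all $t\le T$;
\item[(c)] $\Delta\le\omega(\epsilon)+\epsilon$.
\end{itemize}
\end{theorem}

Formal statements and all proofs are in the Supplemental Material. Under the site-averaged Error Bounded Property, the error is at most $(C_*+1)\epsilon$. We need no assumption on the distribution of prediction errors, nor on their size away from the training data. If the property fails, the reported error bar is still valid. For strong damping, $\gamma^2>4\kappa_0$, the force perturbation in (a) can be removed: $Y$ shadows an exact solution of Eq.~\eqref{eq:eom} within $e^{\lambda T}\epsilon$, for a constant $\lambda$.

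At fixed $\epsilon$ and $\delta$ the running time is linear in $n$ and $T$, with a prefactor doubly exponential in $\mathrm{poly}(1/\epsilon)$. A variant makes the prefactor singly exponential and uses $O(1+T/\epsilon^2)$ times more data. The sensitivity term cannot be dropped, and the cost cannot be made polynomial.

\begin{proposition}
\label{prop:hard}
Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there are two-dimensional Hamiltonians of the class~\eqref{eq:H} and a constant $c_0>0$ with the following property at $T=1$. No learner whose predictor is a circuit of size $\mathrm{poly}(n)$ achieves error $c_0$ with probability $2/3$ for every distribution of bounded initial conditions. The same holds for property (a) with $\epsilon=c_0/n$.
\end{proposition}

\emph{Nearsightedness from Dissipation.}--- We now turn to first-order equations,
\begin{equation}
\dot Q_x=[\alpha+\Omega_x(Q_x)]F_x(t),\qquad F(t)\in\cF(Q(t)),
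\label{eq:first}
\end{equation}
where $\alpha>0$ and the matrices $\Omega_x$ are antisymmetric, Lipschitz and of norm at most $b$. Here we allow $k=0$. Relaxational dynamics has $b=0$. Hamilton's equations with equal friction on positions and momenta have $b=1$, with both variables included in $Q_x$. Landau-Lifshitz-Gilbert dynamics of unit spins also has $b=1$, with $\Omega_xF_x=Q_x\times F_x$. In that case we extend $\hat H$ so that near the unit spheres it depends only on the spin directions.

\begin{theorem}[Dynamical nearsightedness (Informal)]
\label{thm:near}
Take any Hamiltonian of the class~\eqref{eq:H} and any $0<s<\frac2\pi\arctan(\alpha/b)$. There is a force field $G$ of range $O(\ell)$ such that every bounded solution of Eq.~\eqref{eq:first} satisfies
\[
\frac1T\int_0^T\|F(t)-G(Q(t))\|^2dt\le C\ell^{-s/(1+s)}
\]
for $T\ge1$, with $C$ independent of $n$ and $T$. The forces on uniformly timed snapshots of such solutions can be learned to root-mean-square error $\epsilon$ from $\mathrm{poly}(1/\epsilon)$ snapshots.
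\end{theorem}

The force field depends only on isolated blocks. In a block $B$ it solves
\begin{equation}
G_B\in\cF_B\big(Q_B-\tau[\alpha+\Omega]G_B\big),\quad \tau=\ell^{-1/(1+s)},
\label{eq:G}
\end{equation}
so it is the block force one short implicit step in the \emph{past}. The physical picture is that a level crossing is a ridge of the energy surface. A dissipative trajectory can leave a ridge in a direction decided far away, but soon afterwards the local displacements reveal which way it went. The proof makes this uniform over all surfaces obeying Eq.~\eqref{eq:support}, however many ridges they have.

\emph{Holstein Model.}--- Theorem~\ref{thm:main} applies to the Holstein model at fixed chemical potential, in every dimension and with any finite-range electron interaction. The chain used as a benchmark in Ref.~\cite{PEAL} also shows that the sensitivity can be small when the gap closes. Take
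\begin{multline}
\hat H=-\sum_x(c_x^\dagger c_{x+1}+\mathrm{h.c.})\\
-g\sum_x\Big(c_x^\dagger c_x-\frac12\Big)Q_x+\frac k2|Q|^2
\label{eq:holstein}
\end{multline}
on a ring with $n\equiv2\pmod4$. A staggered trajectory $Q_x=(-1)^xq(t)$ has a gap of order $1/n$ whenever $q$ passes through zero. We show that Proposition~\ref{prop:response} holds along it with $\chi=O(\log(1/\epsilon))$. For such trajectories the error bar is therefore $\epsilon^{1-o(1)}$ at fixed $T$, uniformly in $n$.

\emph{Conclusion.}--- The variational principle and locality of the Hamiltonian suffice for backward-stable learning of damped adiabatic dynamics. For first-order dissipative dynamics they also imply time-averaged locality of the forces. Our errors are averages over sites, whereas those of Ref.~\cite{PEAL} are per site. We do not treat a fixed particle number or observables that do not couple to $Q$, and we do not prove Theorem~\ref{thm:near} for the inertial equation~\eqref{eq:eom}. The algorithms establish learnability and are not practical as they stand. It would be useful to test whether the residual of Eq.~\eqref{eq:support} and the implicit form~\eqref{eq:G} improve neural force fields.

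\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{\large Supplemental Material}

\section*{I. Setting and Notation}

The lattice is $\{1,\dots,L\}^d$, with open or periodic boundary conditions, and $n=L^d$. Each site has a coordinate $Q_x\in\R^\nu$ and a spin or fermionic Hilbert space of bounded dimension. We make two assumptions on Eq.~\eqref{eq:H}.

\begin{itemize}
\item[(A1)] Each $\hat h_x(Q)$ is Hermitian and even in the fermions. It acts on, and depends on, only the sites within distance $r_0$ of $x$. It is $C^2$ in $Q$. The operator norms of $\hat h_x(0)$ and of all first and second partial derivatives are bounded by a constant. Ground states are taken in the full Hilbert space.
\item[(A2)] The learner knows $k$, the coefficients of the equation of motion ($\gamma$, or $\alpha$ and $\Omega$), and families $\hat h_x(Q;\theta_x)$, $\theta_x\in[-1,1]^p$, that contain the true terms. The families satisfy (A1) uniformly, and
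\[
\|\hat h_x(Q;\theta_x)-\hat h_x(Q;\theta'_x)\|_{\rm op}\le C|\theta_x-\theta_x'|\Big(1+\sum_{|y-x|\le r_0}|Q_y|\Big).
\]
\end{itemize}

For terms affine in $Q$, such families are obtained by expanding in a basis of local operators. Translation invariance is not assumed.

Constants $C$ may depend on $d,\nu,r_0,p,k$, the bounds above, the coefficients of the equation of motion, and the numbers $R,\kappa,\lambda,s$ fixed below. They never depend on $n,T,\ell,\epsilon,\delta$. A vector is \emph{bounded} if its value at each site is at most such a constant. For vectors on $m$ sites we put $\langle u,v\rangle=u\cdot v/m$ and $\|u\|^2=\langle u,u\rangle$. Equations of motion hold for almost every time. Paths have Lipschitz velocity in the second-order case and are Lipschitz in the first-order case. We do not assume that solutions are unique.

We use three standard facts of convex analysis~\cite{Clarke,Brezis}.
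\begin{itemize}
\item[(C1)] Consider the maximum of a family of convex $C^1$ functions whose values and gradients depend continuously on a compact parameter. Its subdifferential is the convex hull of the gradients of the maximizers.
\item[(C2)] Let $V(t,v)$ be measurable in $t$, and strongly convex with at most quadratic growth in $v$, uniformly in $t$. Then $\int_0^Te^{\beta t}[\frac12|\dot v|^2+V(t,v)]dt$ has a minimizer in $H^1$. It satisfies $\ddot v+\beta\dot v\in\partial_vV(t,v)$ almost everywhere, and $\dot v(0)=\dot v(T)=0$.
\item[(C3)] If $f$ is a finite convex function on a Euclidean space and the matrix $M$ has positive definite symmetric part, then $z\in\partial f(y)+My$ has exactly one solution $y$ for each $z$.
\end{itemize}

By (A1) there is a constant $\kappa_0\ge0$ with $(u\cdot\nabla)^2\hat H\le\kappa_0|u|^2$. We choose it to work also for every candidate and every block Hamiltonian below. For linear couplings $\kappa_0=k$. The function
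\[
\tfrac{\kappa_0}2|Q|^2-E(Q)=\max_\rho\big[\tfrac{\kappa_0}2|Q|^2-\Tr\rho\hat H(Q)\big]
\]
is convex, and by (C1) its subdifferential is $\kappa_0Q+\cF(Q)$. Thus $F\in\cF(Q)$ if and only if Eq.~\eqref{eq:support} holds.

Every $F\in\cF(Q)$ satisfies $|F_x+kQ_x|\le C$. In Eq.~\eqref{eq:eom}, each site is therefore a damped oscillator with a bounded drive. If $|Q_x(0)|,|P_x(0)|\le R$ for all $x$, then $Q$, $\dot Q$, $\ddot Q$ and $F$ are bounded for all $t\ge0$.

\section*{II. Testing Forces Block by Block}

Fix $\kappa>\kappa_0$ and put $\mu=\kappa-\kappa_0$. For an integer $\ell\ge2$, divide each axis into intervals of length between $\ell$ and $2\ell$, leaving it whole if $L<\ell$. This gives blocks $B$ with $m_B\le(2\ell)^d$ sites. We write $\avg_B$ for the average with weights $m_B/n$.

Let $\hat H_B$ consist of the springs of $B$ and the terms whose neighborhoods lie in $B$. Let $E_B$ and $\cF_B$ be its ground-state energy and forces. Define the \emph{defect} of a position $Y$ and a proposed force $G$ on $B$ by
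\begin{equation}
D_B(Y,G)=\frac1{m_B}\max_{\|u\|\le1}\Big[E_B(Y+u)-E_B(Y)+G\cdot u-\frac\kappa2|u|^2\Big].
\label{eq:defect}
\end{equation}
The bracket is concave in $u$ and vanishes at $u=0$. The defect is nonnegative, convex in $G$, and zero if $G\in\cF_B(Y)$. Block forces at $Y$ have norm $\|\cdot\|$ at most $C(1+\|Y\|)$. On bounded arguments, $D_B$ is therefore at most $C$ and is $C$-Lipschitz for $\|\cdot\|$.

Let $\Theta_B$ be a grid of spacing $1/\ell$ in the parameters of $\hat H_B$. Its points are the \emph{candidates}, and $D_B^\theta$ is the defect computed with the candidate $\theta$. Let $\theta^*$ be a candidate nearest to the true parameters. By (A2), on bounded arguments,
\begin{equation}
|D_B^{\theta^*}-D_B|\le C/\ell,\qquad\text{and}\qquad \log|\Theta_B|\le C\ell^d\log\ell .
\label{eq:net}
\end{equation}

The next lemma rests on the surface estimate familiar from the thermodynamic limit~\cite{Ruelle}.

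\begin{lemma}[Cutting and pasting]
\label{lem:cut}
(i) If $Q$ is bounded and $F\in\cF(Q)$, then $D_B(Q_B,F_B)\le C/\ell$ for every block.

(ii) If $Y$ and $G$ are bounded and $\avg_BD_B(Y_B,G_B)\le\sigma$, then for every $X$ and every $F\in\cF(X)$,
\[
\langle F-G,X-Y\rangle\ge-\kappa\|X-Y\|^2-C(\sigma+1/\ell).
\]
\end{lemma}

\textbf{Proof.} (i) Write $\hat H=\hat H_B+\hat H_{B^c}+\hat W$. The operator $\hat W$ contains at most $Cm_B/\ell$ terms. For $u$ supported in $B$, (A1) and the Cauchy-Schwarz inequality give
\[
\|\hat W(Q+u)\|_{\rm op}\le Cm_B/\ell+C\sqrt{m_B/\ell}\,|u|\le C'm_B/\ell+\tfrac\mu4|u|^2 .
\]
The lowest eigenvalue of $\hat H_B+\hat H_{B^c}$ is $E_B+E_{B^c}$, also for even fermionic operators, and $E_{B^c}$ does not depend on $u$. Hence
\[
E_B(Q_B+u)-E_B(Q_B)\le E(Q+u)-E(Q)+Cm_B/\ell+\tfrac\mu4|u|^2 .
\]
Inserting Eq.~\eqref{eq:support} proves (i).

(ii) Put $u=X-Y$ and $D_B=D_B(Y_B,G_B)$. By concavity, the bracket in Eq.~\eqref{eq:defect} evaluated at $u_B$ is at most
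\[
m_BD_B\max(1,\|u_B\|)\le m_B(D_B+D_B^2/\mu)+\tfrac\mu4|u_B|^2\le Cm_BD_B+\tfrac\mu4|u_B|^2 .
\]
At most $Cn/\ell$ terms meet more than one block. As in (i), removing them changes $E(Y+u)-E(Y)$ by at most $Cn/\ell+\frac\mu4|u|^2$. Summing over blocks gives
\[
E(X)-E(Y)+G\cdot u\le\tfrac{\kappa+\mu}2|u|^2+Cn(\sigma+1/\ell).
\]
Equation~\eqref{eq:support} at $X$ gives $E(Y)-E(X)-F\cdot u\le\frac{\kappa_0}2|u|^2$. Add the two inequalities, use $\kappa+\mu+\kappa_0=2\kappa$, and divide by $n$. \qed

\section*{III. From Tested Paths to Exact Trajectories}

A path that passes the block tests may still have a force error of order one. We show that a nearby path has a small force error. The correction solves a boundary value problem in time, so errors do not accumulate. The lemma is a dynamical analogue of the Br{\o}ndsted-Rockafellar theorem on approximate subgradients~\cite{BR}.

\begin{lemma}[Shadowing]
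\label{lem:shadow}
Let $Y$ be a path on $[0,T]$ and put $G=\ddot Y+\gamma\dot Y$. Suppose that, for almost every $t$,
\begin{equation}
\langle F-G(t),X-Y(t)\rangle\ge-\kappa\|X-Y(t)\|^2-\sigma\qquad\text{for all }X\text{ and }F\in\cF(X).
\label{eq:mono}
\end{equation}
Let $K,\lambda\ge0$ satisfy $c:=K+\lambda(\gamma-\lambda)-\kappa>0$. Then there is a path $X=Y+u$ with
\[
\ddot X+\gamma\dot X-Ku\in\cF(X),\qquad \dot u(0)=-\lambda u(0),\qquad \sup_{t\le T}\|u(t)\|\le e^{\lambda T}\sqrt{\sigma/c}.
\]
\end{lemma}

\textbf{Proof.} Put $\beta=\gamma-2\lambda$ and
\[
V(t,v)=\frac{\kappa+c}2|v|^2-e^{2\lambda t}E\big(Y(t)+e^{-\lambda t}v\big)-e^{\lambda t}G(t)\cdot v .
\]
This is strongly convex in $v$, because $\kappa+c>\kappa_0$. Let $v$ be the minimizer given by (C2), and put $u=e^{-\lambda t}v$. Then $\dot v(0)=\dot v(T)=0$ and
\begin{equation}
\ddot v+\beta\dot v=(\kappa+c)v+e^{\lambda t}(F-G),\qquad F(t)\in\cF(X(t)).
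\label{eq:EL}
\end{equation}
It follows that
\[
\ddot u+\gamma\dot u=e^{-\lambda t}\big[\ddot v+\beta\dot v-\lambda(\gamma-\lambda)v\big]=Ku+F-G .
\]
This is the stated equation for $X$, and $\dot v(0)=0$ gives $\dot u(0)=-\lambda u(0)$.

Let $\psi=\|v\|^2-e^{2\lambda T}\sigma/c$. Equations~\eqref{eq:EL} and~\eqref{eq:mono} give
\[
\tfrac12(\ddot\psi+\beta\dot\psi)=\|\dot v\|^2+(\kappa+c)\|v\|^2+e^{2\lambda t}\langle F-G,u\rangle\ge c\,\psi ,
\]
and $\dot\psi$ vanishes at both ends. Multiply by $e^{\beta t}\psi_+$, where $\psi_+=\max(\psi,0)$, and integrate by parts:
\[
-\frac12\int_0^Te^{\beta t}\Big(\frac{d\psi_+}{dt}\Big)^2dt\ge c\int_0^Te^{\beta t}\psi_+^2\,dt .
\]
Hence $\psi\le0$. Since $\|u\|\le\|v\|$, the bound follows. \qed

\section*{IV. Proof of Theorem~\ref{thm:main} (Backward-Stable Learning)}

\begin{theorem}[Backward-stable learning]
\label{thm:mainformal}
Assume (A1), (A2) and $k,\gamma>0$. Let $T>0$ and $0<\epsilon,\delta\le1/2$. Let $\mathcal D$ be any distribution on solutions of Eq.~\eqref{eq:eom} on $[0,T+1]$ with $|Q_x(0)|,|P_x(0)|\le R$ for all $x$. There is a randomized learner that uses
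\[
N\le C\delta^{-2}\epsilon^{-2d-4}\log(1/\epsilon)
\]
independent samples from $\mathcal D$. Given the initial condition of a new sample $Q$, it outputs a path $Y$ and a number $\Delta$. With probability at least $1-\delta$ over the samples and the learner's randomness, all of the following hold:
\begin{itemize}
\item[(a)] some $\epsilon$-trajectory $X$ satisfies $\sup_{t\le T}\|Y(t)-X(t)\|\le\epsilon$;
\item[(b)] $\sup_{t\le T}\|Y(t)-Q(t)\|\le\Delta$;
\item[(c)] $\Delta\le\omega(\epsilon)+\epsilon$.
\end{itemize}
If $\gamma^2>4\kappa_0$ and $\lambda$ is fixed with $\lambda(\gamma-\lambda)>\kappa_0$, the learner can be chosen so that also:
\begin{itemize}
\item[(d)] an exact solution of Eq.~\eqref{eq:eom} stays within $e^{\lambda T}\epsilon$ of $Y$ on $[0,T]$, and its initial position and momentum are within $e^{\lambda T}\epsilon$ of $Q(0)$ and $P(0)$.
\end{itemize}
Training and prediction take $O_{\epsilon,\delta}(n(T+1))$ arithmetic operations and evaluations of the candidate terms.
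\end{theorem}

\subsection*{The algorithm}

Set $\ell=\lceil C_1\epsilon^{-2}\rceil$, with $C_1$ a sufficiently large constant. Put
\[
\tau=1/\ell,\qquad J=\lceil T/\tau\rceil,\qquad\eta=\delta/\ell,\qquad N=\big\lceil\eta^{-2}(1+\max_B\log|\Theta_B|)\big\rceil .
\]
By Eq.~\eqref{eq:net}, $N$ obeys the stated bound.

\emph{Records and proposals.} For a sequence $c=(c_0,\dots,c_{J+1})$ of block configurations, write
\[
v_j=(c_{j+1}-c_j)/\tau,\qquad a_j=(v_{j+1}-v_j)/\tau .
\]
The \emph{record} of a solution in $B$ is the sequence $Q_B(j\tau)$, with each coordinate rounded to a multiple of $\tau^3$. A \emph{proposal} for a given initial condition is a sequence on this grid such that, at each site, $c_j,v_j,a_j$ have norm at most $R'$, and $c_0-Q_B(0)$ and $v_0-P_B(0)$ have norm at most $R'\tau$. We choose the constant $R'$ so that every record is a proposal.

For a record, $a_j$ is within $C\tau$ of a weighted average of $\ddot Q_B$ over $[j\tau,(j+2)\tau]$. On that interval $Q_B$ and $\dot Q_B$ are within $C\tau$ of $c_j$ and $v_j$. So $a_j+\gamma v_j$ is within $C\tau$ of the same average of $F_B$. Lemma~\ref{lem:cut}(i), the convexity and Lipschitz bound of the defect, and Eq.~\eqref{eq:net} now give a constant $C_0$ with
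\[
D_B^{\theta^*}(c_j,a_j+\gamma v_j)\le C_0/\ell\qquad(0\le j<J).
\]
The learner evaluates defects to accuracy $1/\ell$ by a fixed procedure. A candidate $\theta$ \emph{rejects} a proposal if the computed value of $D_B^\theta(c_j,a_j+\gamma v_j)$ exceeds $(C_0+1)/\ell$ at some step $j<J$. Thus $\theta^*$ never rejects a record, and
\begin{equation}
\theta^*\text{ does not reject }c\quad\Longrightarrow\quad D_B(c_j,a_j+\gamma v_j)\le C/\ell\ \text{ for all }j<J .
\label{eq:accept}
\end{equation}

\emph{Prediction.} Each block keeps weights on its candidates, initially all equal to one. A proposal is \emph{plausible} if the candidates rejecting it carry at most a fraction $\eta$ of the block's total weight. In each block choose a plausible proposal $y^B$, and define
\[
\Delta_{B,j}=\max_{c\text{ plausible}}\|c_j-y^B_j\|,\qquad \Delta_0^2=\max_{j<J}\avg_B\Delta_{B,j}^2 .
\]
Let $j^*$ attain the last maximum, and let $z^B$ be a plausible proposal attaining $\Delta_{B,j^*}$. Ties are broken by a fixed order. A block with no plausible proposal is called \emph{empty}. There we take any proposal $y^B=z^B$ and put $\Delta_{B,j}=0$.

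The outputs are $\Delta=\Delta_0+\epsilon/2$ and the path $Y$, where $Y_B(t)$ is the average over $[t,t+\tau]$ of the piecewise linear interpolant of $y^B$. With $v_j,a_j$ formed from $y^B$, we have at each site
\begin{equation}
Y_B=y^B_j+O(\tau),\qquad\dot Y_B=v_j+O(\tau),\qquad\ddot Y_B=a_j\qquad\text{on }(j\tau,(j+1)\tau).
\label{eq:spline}
\end{equation}
Define $Z$ from the $z^B$ in the same way.

\emph{Training.} In one round, run the prediction step on the initial condition of a training solution. In each nonempty block, multiply by $1+\eta$ the weight of every candidate that rejects $y^B$ or $z^B$. Then, in each block, set to zero the weight of every candidate that rejects the record. The learner draws $i$ uniformly from $\{1,\dots,N\}$ and performs $i-1$ rounds.

\subsection*{Analysis}

\textbf{Proof of Theorem~\ref{thm:mainformal}.} \emph{Step 1: few blocks fail.} In a given round, call a block \emph{missed} if its record is not plausible. Every empty block is missed. Call it \emph{wrong} if it is nonempty and $\theta^*$ rejects $y^B$ or $z^B$. Call it \emph{bad} if it is missed or wrong.

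Fix a block, and consider a run of all $N$ rounds. Let $W$ be its total weight before some round. The multiplication adds at most $2\eta^2W$, because $y^B$ and $z^B$ are plausible. If the block is missed, at least $\eta W$ is then removed. The new total is therefore at most $W(1+2\eta^2-\eta\mathbf 1_{\rm missed})$. The candidate $\theta^*$ is never removed, and its weight is multiplied in each wrong round. Hence
\[
(1+\eta)^{N_{\rm wrong}}\le|\Theta_B|\exp\big(2\eta^2N-\eta N_{\rm missed}\big).
\]
Since $\log(1+\eta)\ge\eta/2$, we obtain
\[
N_{\rm wrong}+N_{\rm missed}\le2\eta^{-1}\log|\Theta_B|+4\eta N\le6\eta N .
\]
The trained weights and the new sample have the same joint law as the weights and the sample in round $i$ of this run. The expected fraction of sites in bad blocks is thus at most $6\eta$. By Markov's inequality, this fraction is at most $6/\ell$ with probability at least $1-\delta$. We work on that event.

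\emph{Step 2: backward error.} In blocks that are not bad, Eq.~\eqref{eq:accept} applies to $y^B$. In the other blocks the defect is at most $C$, because proposals are bounded. Together with Eq.~\eqref{eq:spline}, this gives
\[
\avg_BD_B(Y_B,\ddot Y_B+\gamma\dot Y_B)\le C/\ell\qquad\text{for almost every }t\le T .
\]
By Lemma~\ref{lem:cut}(ii), $Y$ satisfies Eq.~\eqref{eq:mono} with $\sigma=C/\ell$. Apply Lemma~\ref{lem:shadow} with $\lambda=0$ and $K=\kappa+1$. The resulting path has force perturbation $w=Ku$, and the initial data of $Y$ are within $C\tau$ of the given ones. So $Y$ stays within $\epsilon_1$ of an $\epsilon_1$-trajectory, where $\epsilon_1=C\ell^{-1/2}$. The same holds for $Z$. This proves (a) if $C_1$ is large.

\emph{Step 3: the error bar.} In a block that is not missed, the record at step $j$ is within $\Delta_{B,j}$ of $y^B_j$. In a missed block it is within $C$. Therefore
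\[
\|Y(t)-Q(t)\|\le(\Delta_0^2+C/\ell)^{1/2}+C\tau\le\Delta_0+C\ell^{-1/2},
\]
which gives (b) if $C_1$ is large. Also $j^*\tau\le T$, so Step 2 gives
\[
\Delta_0\le\|Y(j^*\tau)-Z(j^*\tau)\|+C\tau\le\omega(\epsilon)+2\epsilon_1+C\tau .
\]
This gives (c) if $C_1$ is large.

\emph{Step 4: strong damping.} For (d), choose $\kappa$ with $\kappa_0<\kappa<\lambda(\gamma-\lambda)$ at the outset, and apply Lemma~\ref{lem:shadow} again with $K=0$. The resulting exact solution has $\sup_t\|u\|+\|\dot u(0)\|\le Ce^{\lambda T}\ell^{-1/2}$, which suffices.

\emph{Step 5: running time.} In each block, form a layered graph. A vertex in layer $j$ consists of $c_j$, $c_{j+1}$ and the set of candidates that have rejected an earlier step. The size of a layer is bounded in terms of $\ell$ alone. Plausible proposals are the paths that end at a set of relative weight at most $\eta$. One forward and one backward pass find all vertices on such paths, and hence $y^B$, $\Delta_{B,j}$ and $z^B$. The cost is $O_\ell(J)$ per block and round. \qed

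\emph{Remarks.} (1) The layers above have doubly exponential size. To avoid this, call a proposal plausible if the rejecting fractions, summed over the $J$ steps, are at most $\eta$, and use the multiplier $1+\eta/J$. A missed record then removes a fraction at least $\eta/J$ of the weight. Step 1 holds with $N$ multiplied by $J$. The search becomes a shortest-path problem on pairs $(c_j,c_{j+1})$, with layers of size $\exp(O(\ell^d\log\ell))$.

(2) Velocities and accelerations are bounded. For $T\ge1$, Taylor's formula and (b) therefore give $\|\dot Y(t)-P(t)\|\le C\sqrt\Delta$.

(3) The terms may depend on a coupling $g$ that varies between samples and is supplied with the initial condition, provided (A1) and (A2) hold uniformly in $g$. The proof is unchanged. This covers the transfer between couplings studied in Ref.~\cite{PEAL}.

\section*{V. Proof of Theorem~\ref{thm:near} (Dynamical Nearsightedness)}

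\begin{theorem}[Dynamical nearsightedness]
\label{thm:nearformal}
Assume (A1), $k\ge0$ and $\alpha>0$. On $|Q_x|\le R$, let the matrices $\Omega_x$ be antisymmetric, uniformly Lipschitz and of norm at most $b$. Fix $0<s<\frac2\pi\arctan(\alpha/b)$, where the upper limit is $1$ if $b=0$. Let $T\ge1$.
\begin{itemize}
\item[(a)] For all $\ell$ above a constant, Eq.~\eqref{eq:G}, with $\Omega$ evaluated at $Q$, defines a unique $G_B(Q_B)$. Every solution of Eq.~\eqref{eq:first} with $|Q_x(t)|\le R$ satisfies
\[
\frac1T\int_0^T\|F(t)-G(Q(t))\|^2dt\le C\ell^{-s/(1+s)} .
\]
\item[(b)] Assume also (A2), and let $0<\epsilon\le1/2$. A snapshot is a pair $(Q(t),F(t))$, with the solution drawn from any fixed distribution on such solutions and $t$ uniform in $[0,T]$. From $N\le C\epsilon^{-2-2d(1+1/s)}\log(1/\epsilon)$ independent snapshots, least squares in each block gives a force field $\hat G$ with $\mathbb E\|F-\hat G(Q)\|^2\le\epsilon^2$. The expectation is over the data and a new snapshot.
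\end{itemize}
\end{theorem}

For $b=0$, the field $G_B$ is the Yosida approximation of the block force, and the time-reversed dynamics is a semiconvex gradient flow of the kind treated in Ref.~\cite{Brezis}. With precession this structure is lost. The main step is to show that the force still cannot oscillate too quickly in time. Write $A(t)=\alpha+\Omega(t)$ for the block-diagonal matrix along the solution. Each site has bounded speed, so $\Omega(t)$ is $C$-Lipschitz in operator norm.

\begin{lemma}[Time regularity of the force]
\label{lem:time}
Under the assumptions of Theorem~\ref{thm:nearformal}(a), extend $F$ by zero outside $[0,T]$. Then
\[
\int_\R\|F(t)-F(t-r)\|^2dt\le CTr^s\qquad\text{for all }r>0 .
\]
\end{lemma}

\textbf{Proof.} \emph{Step 1: an inequality at every time lag.} The function $E(Q(t))$ is Lipschitz. Apply Eq.~\eqref{eq:support} with $u=Q(t\pm r)-Q(t)$ and let $r\to0$. The two signs together give
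\[
\frac{d}{dt}E(Q(t))=-F\cdot\dot Q=-\alpha|F|^2\qquad\text{almost everywhere}.
\]
Now apply Eq.~\eqref{eq:support} with $u=Q(t-r)-Q(t)$, for $r\le t\le T$. Since $u=-A(t)\int_{t-r}^tF+O(r^2)$ at each site,
\[
\alpha\int_{t-r}^t\|F\|^2-\Big\langle F(t),A(t)\int_{t-r}^tF\Big\rangle\le Cr^2 .
\]
Extend $\Omega$ to all times by its endpoint values. For $t\notin[r,T]$, the left side is at most $Cr$, and it vanishes unless $t\in[0,r]\cup[T,T+r]$. Its integral over $t\in\R$ is therefore at most $CTr^2$.

For $a>0$, multiply this integrated inequality by $a^{-2}e^{-r/a}$ and integrate over $r>0$. Put
\[
F_a(t)=\frac1a\int_0^\infty e^{-r/a}F(t-r)\,dr,\qquad (f,g)=\int_\R\langle f,g\rangle\,dt .
\]
The result is $\alpha(F,F)-(F,AF_a)\le CTa$. We have $F-F_a=a\dot F_a$ and $(F_a,\Omega F_a)=0$, so
\begin{equation}
\alpha\,(F,F-F_a)\le a\,(\dot F_a,\Omega F_a)+CTa .
\label{eq:lag}
\end{equation}

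\emph{Step 2: the precession term.} Let $\tilde f$ denote the unitary Fourier transform in time, and define
\[
[f]^2=\int|\xi|\,\|\tilde f(\xi)\|^2d\xi=\frac1{2\pi}\iint\frac{\|f(t)-f(t')\|^2}{|t-t'|^2}\,dt\,dt' .
\]
The first expression gives $|(\dot f,g)|\le[f][g]$. The second, together with $\|\Omega(t)-\Omega(t')\|_{\rm op}\le C\min(1,|t-t'|)$, gives $[\Omega f]\le b[f]+C(f,f)^{1/2}$. Choose $b'>b$ with $\tan(\pi s/2)<\alpha/b'$. Since $(F_a,F_a)\le CT$, Young's inequality yields
\[
(\dot F_a,\Omega F_a)\le b'[F_a]^2+CT .
\]
The measure $d\varrho=T^{-1}\|\tilde F(\xi)\|^2d\xi$ has total mass at most $C$, and $\tilde F_a=\tilde F/(1+ia\xi)$. Equation~\eqref{eq:lag} therefore implies
\begin{equation}
\int\phi(a|\xi|)\,d\varrho(\xi)\le C\min(a,1),\qquad\phi(x)=\frac{\alpha x^2-b'x}{1+x^2}.
\label{eq:spectral}
\end{equation}
For $a>1$ we have used only $\phi\le\alpha$.

\emph{Step 3: combining scales.} The function $\phi$ is negative near zero, so we average Eq.~\eqref{eq:spectral} over $a$. Put $I(x_0)=\int_{x_0}^\infty\phi(x)x^{-s-1}dx$. Euler's beta integral gives
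\[
I(0)=\frac\pi2\left[\frac{\alpha}{\sin(\pi s/2)}-\frac{b'}{\cos(\pi s/2)}\right]>0 .
\]
On $(0,\infty)$, $\phi$ changes sign once, from negative to positive. So $I$ first increases and then decreases to zero, and $I\ge0$ everywhere. Integrate Eq.~\eqref{eq:spectral} against $a^{-s-1}da$ over $a>a_0$:
\[
\int|\xi|^sI(a_0|\xi|)\,d\varrho(\xi)\le C\int_0^\infty\min(a,1)\,a^{-s-1}da\le C' .
\]
Letting $a_0\to0$, Fatou's lemma gives $\int|\xi|^sd\varrho\le C$. The lemma follows from Plancherel's theorem and $|1-e^{-i\xi r}|^2\le4|\xi r|^s$. \qed

\textbf{Proof of Theorem~\ref{thm:nearformal}.} (a) Let $\tau=\ell^{-1/(1+s)}$. In terms of $y_B=Q_B-\tau AG_B$, Eq.~\eqref{eq:G} reads
\[
\tau^{-1}A^{-1}Q_B\in\big[\kappa_0y_B+\cF_B(y_B)\big]+(\tau^{-1}A^{-1}-\kappa_0)y_B .
\]
The bracket is the subdifferential of a convex function. The symmetric part of $A^{-1}$ is at least $\alpha/(\alpha^2+b^2)$. For small $\tau$, (C3) gives a unique solution. At each site $|G_x|\le C+k(R+\tau(\alpha+b)|G_x|)$, so $G$ and $y$ are bounded for small $\tau$.

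Fix $t\ge\tau$ and evaluate $G$, $y$ and $A$ at $Q(t)$. Every block has $D_B(y_B,G_B)=0$. We use only that this defect is at most $C/\ell$. Lemma~\ref{lem:cut}(ii) with $X=Q(t-\tau)$ gives
\[
\langle F(t-\tau)-G,\;Q(t-\tau)-y\rangle\ge-\kappa\|Q(t-\tau)-y\|^2-C/\ell .
\]
Let $\bar F=\tau^{-1}\int_{t-\tau}^tF$. Then $Q(t-\tau)-y=\tau A(G-\bar F)+O(\tau^2)$ at each site. Divide by $\tau$, and write $F(t-\tau)-G=(F(t-\tau)-\bar F)-(G-\bar F)$. We obtain
\[
\alpha\|G-\bar F\|^2\le(\alpha+b)\,\|F(t-\tau)-\bar F\|\,\|G-\bar F\|+C\Big(\tau+\frac1{\ell\tau}\Big).
\]
Consequently,
\[
\|G-F(t)\|^2\le C\Big(\|F(t-\tau)-\bar F\|^2+\|F(t)-\bar F\|^2+\tau+\frac1{\ell\tau}\Big).
\]
By Jensen's inequality and Lemma~\ref{lem:time}, the first two terms have time average at most $C\tau^s$. Times $t<\tau$ contribute at most $C\tau$. The total is at most $C(\tau^s+1/(\ell\tau))=2C\ell^{-s/(1+s)}$.

(b) Define $G_B^\theta$ by Eq.~\eqref{eq:G} with the candidate $\theta$ in place of the true block Hamiltonian. By Eq.~\eqref{eq:net}, the pair $(y_B,G_B)$ obtained from $\theta^*$ has true defect at most $C/\ell$. So the bound in (a) also holds for $G^{\theta^*}$.

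Let $\mathcal R_B(\theta)$ be the mean of $\|G^\theta_B(Q_B)-F_B\|^2$ over snapshots, and let $\hat{\mathcal R}_B(\theta)$ be its empirical mean. Let $\hat\theta$ minimize the latter. The losses lie in $[0,C]$. By the multiplicative Chernoff bound and a union bound, for every $z>0$, with probability at least $1-e^{-z}$,
\[
\mathcal R_B(\theta)\le2\hat{\mathcal R}_B(\theta)+C(\log|\Theta_B|+z)/N\qquad\text{for all }\theta\in\Theta_B .
\]
Since $\hat{\mathcal R}_B(\hat\theta)\le\hat{\mathcal R}_B(\theta^*)$, integrating this tail bound gives
\[
\mathbb E\,\mathcal R_B(\hat\theta)\le2\mathcal R_B(\theta^*)+C(\log|\Theta_B|+1)/N .
\]
Averaging over blocks, the expected squared error is at most $C(\ell^{-s/(1+s)}+N^{-1}\ell^d\log\ell)$. Take $\ell$ to be a large multiple of $\epsilon^{-2(1+1/s)}$, and $N$ a large multiple of $\epsilon^{-2}\ell^d\log\ell$. \qed

\section*{VI. Proof of Proposition~\ref{prop:response} and the Holstein Chain}

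\textbf{Proof of Proposition~\ref{prop:response}.} Let $X=Q+u$ be an $\epsilon$-trajectory, with force $F'\in\cF(X)$. Two applications of Eq.~\eqref{eq:support} give, for any $v$,
\[
E(Q+u+v)\le E(Q)-F\cdot u-F'\cdot v+\tfrac{\kappa_0}2(|u|^2+|v|^2).
\]
Comparing this with the assumed lower bound yields
\[
\langle F'-F,v\rangle\le\tfrac{\kappa_0}2(\|u\|^2+\|v\|^2)+\chi(\|u+v\|^2+\epsilon^2).
\]
Put $z=\|u\|+\epsilon$, and take $v$ parallel to $F'-F$ with $\|v\|=z$. Then $\|F'-F\|\le(\kappa_0+5\chi)z$. Hence $\|\ddot u+\gamma\dot u\|\le\Lambda z$, with $\Lambda=\kappa_0+5\chi+1$. Integrating twice gives
\[
z(t)\le2\epsilon+\epsilon t+\Lambda\int_0^t(t-t')z(t')\,dt' .
\]
Comparison with the corresponding integral equation gives $z(t)\le3\epsilon e^{\sqrt\Lambda t}$. The triangle inequality then bounds $\omega(\epsilon)$ as claimed. \qed

We now verify the hypothesis for staggered configurations $Q_x=(-1)^xq$ of the ring~\eqref{eq:holstein}, with $n\equiv2\pmod4$ and $0<\epsilon\le1/2$. Let $M_0$ be the hopping matrix and $M(Q)=M_0-g\,\mathrm{diag}(Q)$. Filling the negative levels gives, for every $Q$,
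\[
E(Q)=-\tfrac12\Tr|M(Q)|+\tfrac k2|Q|^2 .
\]
For staggered $Q$ we have $M^2=M_0^2+g^2q^2$. Put $S=M^2+\epsilon^4$. The diagonal entries of $S^{-1/2}$ all equal
\[
\beta_\epsilon=\frac1n\sum_{j=0}^{n-1}\big(4\cos^2(2\pi j/n)+g^2q^2+\epsilon^4\big)^{-1/2}\le C\log(1/\epsilon).
\]
The bound follows by comparison with an integral, because the momenta differ from $\pm\pi/2$ by half-integer multiples of $2\pi/n$. For the same reason $\beta_0$ is finite and the ground state is unique.

The ring is bipartite, so $(S^{-1/2}M)_{xx}=-g\beta_\epsilon Q_x$. The same identity at $\epsilon=0$ gives the force $F=(\frac12g^2\beta_0-k)Q$. This force is staggered, so staggered initial data have a staggered solution. Concavity of the trace of the square root gives
\[
\Tr|M(Q+u)|\le\Tr S^{1/2}+\tfrac12\Tr\big[S^{-1/2}(M(Q+u)^2-S)\big]
\le\Tr|M(Q)|+\epsilon^2n+g^2\beta_\epsilon\,Q\cdot u+\tfrac12g^2\beta_\epsilon|u|^2 .
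\]
Comparing the sums term by term shows that $0\le|gq|(\beta_0-\beta_\epsilon)\le\epsilon^2\beta_\epsilon$. Replacing $\beta_\epsilon$ by $\beta_0$ in the linear term thus costs at most $C\beta_\epsilon(|u|^2+\epsilon^4n)$. We conclude that
\[
E(Q+u)\ge E(Q)-F\cdot u-C\log(1/\epsilon)\,(|u|^2+\epsilon^2n)
\]
for all $u$, uniformly in $q$ and $n$. Proposition~\ref{prop:response} gives $\omega(\epsilon)\le6\epsilon\exp\big(CT\sqrt{\log(1/\epsilon)}\big)$.

\section*{VII. Proof of Proposition~\ref{prop:hard}}

The construction encodes satisfiability in a ground state, as does the static hardness result of Ref.~\cite{Huang}. It then turns the answer into a macroscopic displacement. Take $k=\gamma=1$ and $\nu=2$.

\textbf{Proof.} Encode 3-SAT formulas on a given number of variables by polynomially many bits $y_x=\pm1$. Lay out on a square grid of polynomial size a circuit that takes $y$ and an assignment, and outputs $+1$ exactly when the assignment satisfies the formula. A bounded number of bits per site suffices, including at wire crossings. Give each violated gate or wire an energy $4$.

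Add a bit $\zeta_x=\pm1$ at every site. With the same penalty, require neighboring $\zeta_x$ to agree, and require one of them, $\zeta_0$, to equal the output of the circuit. Finally add the springs and the terms
\[
-\zeta_0-\sum_xQ^{(1)}_x\zeta_x-\sum_{x\text{ an input site}}Q^{(2)}_xy_x .
\]
This diagonal Hamiltonian satisfies (A1) and (A2) and does not depend on the formula.

For a formula $y^0$, start at rest with $Q^{(2)}_x=Ry^0_x$ at the input sites and all other coordinates zero. For a large enough constant $R$, we have $y^0_xQ^{(2)}_x\ge2$ at these sites for $t\le1$. Put $\zeta_*=1$ if the formula is satisfiable and $\zeta_*=-1$ otherwise. Consider the path driven by the values $y=y^0$ and $\zeta\equiv\zeta_*$. It has $Q^{(1)}_x=\zeta_*q(t)$, where
\[
\ddot q+\dot q+q=1,\qquad q(0)=\dot q(0)=0,
\]
and $q>0$ on $(0,1]$.

Along this path, a bit configuration with these values and no violated constraint minimizes every term, except possibly $-\zeta_0$. A configuration with other values of $(y,\zeta)$ falls into one of two cases. If it violates a constraint or has a wrong input bit, it pays at least $4$ and gains at most $2$. Otherwise $\zeta\equiv-1$ while $\zeta_*=1$, and it pays at least $2$. So all ground states have $(y,\zeta)=(y^0,\zeta_*)$, with an energy margin of $2$, and the path solves Eq.~\eqref{eq:eom}.

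These ground-state values persist at any $X$ whose coordinates differ from those of $Q(t)$ by less than $1$ in total. As long as an $\epsilon$-trajectory remains in this region, $u=X-Q$ obeys $\ddot u+\dot u+u=w$, so $\|u\|\le C\epsilon$. The total difference is then at most $Cn\epsilon$. If $\epsilon\le c_0/n$ with $c_0$ small, continuity shows that the trajectory does not leave the region for $t\le1$. In particular, the exact solution is unique.

For small $c_0$, either guarantee in the proposition therefore implies $\|Y(1)-Q(1)\|\le q(1)/2$. The site average of $Y^{(1)}(1)$ then has the sign $\zeta_*$, which decides satisfiability.

Suppose a learner as in the proposition existed. By fixing its training data and random bits, we would obtain, for every distribution on formulas, a circuit of one fixed polynomial size that is correct with probability at least $2/3$. By the minimax theorem, some distribution on such circuits is correct with probability at least $2/3$ on every formula. By the Chernoff and union bounds, a majority of polynomially many of these circuits is correct on all formulas. This gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. \qed

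\end{document}
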